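# Restarts in Core-Guided MaxSAT: A Trade-off Between Core Sequences and Resolution Size

Claude

*Autonomous unpublished manuscript*

In this paper, we study how much a Core-guided MaxSAT solver can gain by abandoning its sequence of cores and starting another one. We consider unweighted instances and solvers that reformulate cores with comparators, keep their clause database across restarts, and answer SAT calls by resolution. We give explicit instances with $N$ soft clauses on which the best run with $k$ core sequences has size $2^{N^{\Theta(1/k)}}$, for every $k$ up to a small constant times $\log N/\log\log N$. The lower bound holds for all choices of cores and comparator networks. The upper bound is reached with an existing reformulation procedure, applied to non-minimal cores. On a second family, $\Theta(\log N/\log\log N)$ sequences are necessary and sufficient for a run of polynomial size.

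## 1 Introduction

The MaxSAT problem asks for an assignment that satisfies a set of hard clauses and falsifies as few soft clauses as possible. Core-guided algorithms solve it by repeatedly asking a SAT solver for an unsatisfiable core and reformulating the soft clauses in that core. Every reformulation introduces new variables, so the cores found early determine what the SAT solver has to prove later.

Alòs, Ansótegui, and Torres (2026) describe these reformulations as applications of a comparator rule, called *D4*, together with the *Extension* rule. They view their solver, MSAT, as following one path in a tree of possible core sequences. Their Theorem 7.3 gives instances on which one path is exponentially harder for resolution than another. They propose to explore several paths, through restarts or alternative configurations, and report gains from doing so.

This raises the question of how far the proposal can be taken. A restart can do more than pick a better path. An incremental SAT solver can keep the variables and clauses of the abandoned sequences, and its later proofs can combine them. A lower bound for each separate path therefore says nothing about a solver that restarts.

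As our first contribution, we show that combining sequences can give an exponential gain. Our instances have $N$ soft unit clauses, and their hard clauses just encode one cardinality constraint. With $k$ sequences, they have runs of resolution size $2^{O(N^{1/k}\log N)}$, which is polynomial for $k=\log N$ (Theorem 4.3). These runs use the ALK$_{all}$ reformulation of MSAT on non-minimal cores.

As our second contribution, we prove that no strategy does essentially better. For large $N$ and $k\le \log N/(160\log\log N)$, every run with $k$ sequences has resolution size at least $2^{N^{1/(200k)}}$ (Theorem 5.5 and Corollary 6.1). The solver may choose any cores, use comparator networks of any size and depth, and restart from any earlier point. In particular, a solver that forgets its abandoned sequences needs exponential size however often it restarts.

Finally, changing the bound in the cardinality constraint gives instances on which the number of sequences needed for polynomial size is $\Theta(\log N/\log\log N)$ (Corollary 6.2).

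All results concern proof size. The lower bounds apply to the running time of solvers whose SAT calls are simulated by resolution. The upper bounds show that short runs exist, but not that a given heuristic finds them.

## 2 Preliminaries

Logarithms are in base 2. Our instances consist of a set $H$ of hard clauses and a set $X$ of $N$ variables, each of which is a soft unit clause of weight 1.

**Definition 2.1.** A *resolution derivation* is a sequence of clauses, each of which is an axiom, a resolvent of two earlier clauses, or a weakening of an earlier clause. Its *size* is the number of clauses, and its *width* is the largest number of literals in a clause. A *refutation* derives the empty clause $\Box$.

We often write clauses as implications. Constants are simplified, and clauses that become true are omitted. We use two standard facts. First, substituting literals or constants for variables turns a refutation into a refutation of the substituted axioms, with no increase in size. Second, if falsifying a clause $C$ makes Unit Propagation (UP) on $t$ clauses reach a conflict, then $C$ can be derived from them in at most $t$ steps.

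**Theorem 2.2** (Ben-Sasson and Wigderson 2001). *Suppose that an unsatisfiable CNF has $n$ variables and clauses of at most $w_0$ literals, and that all its refutations have width at least $w\ge w_0$. Then all its refutations have size $2^{\Omega((w-w_0)^2/n)}$.*

**Definition 2.3.** A *comparator* (rule *D4*) replaces two wires $a,b$ with two new wires $a\vee b$ and $a\wedge b$. A *read-$k$ network* starts with $k$ wires for each variable of $X$ and applies any finite sequence of comparators. The initial wires are named by their variables in $X$, and every other wire is named by a fresh variable.

Notice that a comparator preserves the number of true wires.

**Definition 2.4.** A clause over the wires of a network is *valid* if it is true under every assignment to $X$, when each wire takes the value that it computes. It is *$c$-valid* if this holds for every assignment to $X$ with exactly $c$ true variables.

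We recall the reformulation of Alòs et al. (2026). Procedure ALK$_1$ applies a comparator to the first two elements of a list, then to the resulting conjunction and the third element, and so on. Procedure ALK$_\tau$ makes $\tau$ such passes, each on the disjunctions produced by the previous pass. ALK$_{all}$ continues until one element is left. Strategy `ext2` adds, for every comparator, the six clauses that define its two outputs.

## 3 Core Sequences with Restarts

We now describe the runs to which our bounds apply.

**Definition 3.1.** A *run* maintains a clause database $\mathcal D$, a list *softs*, and a lower bound $F$. Initially $\mathcal D=H$, *softs* $=X$, and $F=0$. There are three kinds of steps.

- *Learn.* Add to $\mathcal D$ a resolvent or a weakening of clauses in $\mathcal D$.
- *Reformulate.* Choose a *core*, that is, a nonempty $K\subseteq$ *softs* such that $\bigvee_{a\in K}\neg a$ is in $\mathcal D$. Apply comparators to $K$ so that one output $z$ is the conjunction of $K$, and add any valid clauses to $\mathcal D$. Add $\neg z$, together with its derivation from the core clause and valid clauses. Replace $K$ in *softs* with the other $|K|-1$ outputs, and increase $F$ by 1.
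- *Restart.* Reset the pair (*softs*, $F$) to any of its earlier values, leaving $\mathcal D$ unchanged.

A *$k$-run* has at most $k-1$ restarts, and thus at most $k$ core sequences. It is *complete* if it ends with $F$ equal to the optimal cost. Its *size* is the final number of clauses in $\mathcal D$.

**Definition 3.2.** A run is *plain* if every restart returns to $(X,0)$, every core with at least two elements is reformulated by ALK$_{all}$ in some order, and the only valid clauses added without derivation are those of `ext2`.

We prove the upper bound for plain runs and the lower bound for all runs. Definition 3.1 covers every ALK$_\tau$, PMRes (Narodytska and Bacchus 2014), and OLL (Andres et al. 2012) with totalizers (Bailleux and Boufkhad 2003). For the last case, notice that the variables of a totalizer are, up to negation, wires of a merge-sort network, and its clauses are valid. Core minimization, postponed reformulation, and cover optimization only affect which cores are chosen and when. Satisfiable SAT calls are not charged.

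### 3.1 Related Work

The closest result is Theorem 7.3 of Alòs et al. (2026), which compares two single sequences. Narodytska and Bjørner (2022) and Katsirelos (2023) analyze the cores that Core-guided solvers implicitly discover. Bonacina, Levy, and Liberal (2026) introduce the Comparator Calculus to model these solvers. On the experimental side, Schidler and Szeider (2025) relate the shape of OLL reformulations to running time, and Martins (2026) probes several sequences before committing to one. To our knowledge, no earlier work bounds proof size as a function of the number of sequences.

Our instances borrow an idea from Chew and Heule (2020): two encodings of a constraint in different variable orders can be hard to relate. Chew, de Colnet, Slivovsky, and Szeider (2024) prove this for resolution and randomly ordered parity constraints. Both papers obtain short proofs in stronger systems by reordering gradually, and our upper bound is in that spirit. In their lower bounds the encodings are fixed by the formula, whereas our solver adds networks of its own choice.

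Gál and Robere (2020) simplify comparator circuits by restrictions in order to prove circuit lower bounds. We need a different kind of simplification (Lemma 5.1). The last step of our lower bound is the expansion argument of Ben-Sasson and Wigderson (2001), with variables for local functions as in Alekhnovich et al. (2004). Liew (2026) similarly reduces the wires of fixed multiplier circuits to local functions of a matching.

### 3.2 The Rotated Counters Instances

Let $x_1,\dots,x_N$ be an ordering of $X$. A sequential counter (Sinz 2005) has variables $u_{n,h}$, meaning that at least $h$ of $x_1,\dots,x_n$ are true. By convention, $u_{n,0}$ is true and $u_{n,h}$ is false for $h>n$. Its *forward clauses* are

$$u_{n-1,h}\to u_{n,h},\tag{1}$$
$$u_{n-1,h-1}\wedge x_n\to u_{n,h},\tag{2}$$

and its *backward clauses* are

$$u_{n,h}\to u_{n-1,h-1},\tag{3}$$
$$u_{n,h}\to u_{n-1,h}\vee x_n.\tag{4}$$

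**Definition 3.3.** Let $N=2^L$ and $1\le c\le N/2$. Identify $X$ with the set of binary strings $p_0\cdots p_{L-1}$. For $j$ modulo $L$, *order $j$* sorts $X$ lexicographically by the rotated string $p_jp_{j+1}\cdots p_{j-1}$.

The instance $\mathit{RC}_{N,c}$ has soft clauses $X$. Its hard clauses $H$ are the forward clauses of a counter $u^j$ in order $j$, for every $j$, $1\le n\le N$, and $1\le h\le c$, together with

$$\neg u^0_{N,c}\vee\dots\vee\neg u^{L-1}_{N,c}.\tag{5}$$

There are $O(cN\log N)$ hard clauses. An assignment to $X$ extends to a model of $H$ exactly when it has fewer than $c$ true variables. Hence the optimal cost is $N-c+1$.

*Example 3.4.* For $L=2$, order 0 is $00,01,10,11$, and order 1 is $00,10,01,11$. The two counters scan a matrix by rows and by columns. In general, orders $j$ and $j+d$ scan a $2^d\times2^{L-d}$ matrix by rows and by columns.

**Lemma 3.5.** *If $\mathit{RC}_{N,c}$ has a complete $k$-run of size $S$, then $H$ together with the $c$-valid clauses of some read-$k$ network has a refutation of size at most $2S$.*

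*Proof.* The list *softs* at the end of each sequence is obtained from $X$ by a chain of reformulations, which forms a read-1 network. Every reformulation of the run lies in one of these chains. Giving each chain its own copy of $X$, we obtain a read-$k$ network with a wire for every variable introduced by the run.

The last chain removes $N-c+1$ wires $z$ and leaves $c-1$ in *softs*. If $c$ variables of $X$ are true, one of the removed wires is therefore true. Their disjunction is thus $c$-valid, and resolving it with the unit clauses $\neg z$ gives $\Box$. This adds at most $N+1\le |H|\le S$ clauses. □

## 4 Combining Several Core Sequences

In this section, we use each sequence to leave one counter in the database. The bound is then passed from counter to counter.

**Lemma 4.1.** *ALK$_{all}$ on $x_1,\dots,x_N$ has wires $v_{n,h}$, for $1\le h\le n\le N$, such that its outputs are $v_{N,1},\dots,v_{N,N}$. Clauses (1)–(4) for $v$ and all clauses $v_{n,h+1}\to v_{n,h}$ can be derived from the `ext2` clauses in $O(N^2)$ steps.*

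*Proof.* Put $w_{n,n}=x_n$ and $v_{n,1}=w_{n,1}$. The comparators of ALK$_{all}$ are

$$v_{n,h+1}=v_{n-1,h}\wedge w_{n,h+1},\qquad w_{n,h}=v_{n-1,h}\vee w_{n,h+1}\qquad(1\le h<n),$$

where pass $g$ makes those with $n-h=g$. So $v_{n,h}\leftrightarrow v_{n-1,h-1}\wedge w_{n,h}$ is available for all $1\le h\le n$, and this gives (3).

We proceed by induction on $n$, so we have the clauses $v_{n-1,h+1}\to v_{n-1,h}$. Going down from $h=n$, derive $x_n\to w_{n,h}$ and $w_{n,h}\to v_{n-1,h}\vee x_n$. These give (2) and (4). Clause (1) follows because $v_{n-1,h}$ implies both $w_{n,h}$ and $v_{n-1,h-1}$. Finally, (3) and (1) give $v_{n,h+1}\to v_{n,h}$. Each clause takes $O(1)$ steps. □

**Lemma 4.2.** *Let $0\le d\le L$ and $b=2^d$. From the forward clauses of a counter $u$ in order $j$ and the backward clauses of a counter $v$ in order $j+d$, we can derive $v_{N,c}\to u_{N,c}$ in $O(N^2c^{2b})$ steps.*

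*Proof.* First derive from (1) the $O(N^2c)$ clauses

$$u_{n,h}\to u_{n',h}\qquad(n<n',\ h\le c).\tag{6}$$

Let $e_a=aN/b$. For $0\le a<b$, *segment $a$* consists of positions $e_a+1,\dots,e_{a+1}$ of order $j$. Order $j+d$ interleaves the segments and preserves the order within each. Let $\pi_a(n)$ be $e_a$ plus the number of variables of segment $a$ among the first $n$ variables of order $j+d$.

Consider vectors $\sigma,\eta$ of $b$ nonnegative integers with $\sigma_a+\eta_a<c$ for all $a$ and $|\eta|=\sum_a\eta_a<c$. We derive all the clauses

$$C_n(\sigma,\eta):\qquad v_{n,|\eta|+1}\wedge\bigwedge_a u_{e_a,\sigma_a}\ \to\ \bigvee_a u_{\pi_a(n),\,\sigma_a+\eta_a+1}.$$

Intuitively, if $v$ has seen more than $|\eta|$ true variables, then some segment $a$ has contributed more than $\eta_a$.

The clauses $C_0$ are true by convention. Let $x$ be the $n$th variable of order $j+d$, and let $a$ be its segment. Write $\pi=\pi_a(n)$ and $g=\sigma_a+\eta_a+1$. Falsify $C_n(\sigma,\eta)$ and consider the two values of $x$.

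- If $x$ is false, (4) propagates $v_{n-1,|\eta|+1}$ and (1) propagates $\neg u_{\pi-1,g}$. This falsifies $C_{n-1}(\sigma,\eta)$.
- If $x$ is true, (2) propagates $\neg u_{\pi-1,g-1}$. When $\eta_a=0$, this contradicts $u_{e_a,\sigma_a}$, directly or through (6). Otherwise, (3) propagates $v_{n-1,|\eta|}$. This falsifies $C_{n-1}(\sigma,\eta')$, where $\eta'$ is $\eta$ with $\eta_a$ decreased by 1.

So each of these at most $Nc^{2b}$ clauses takes $O(1)$ steps.

It remains to eliminate the values at the segment boundaries. For $a<b$ and $0=\sigma_0\le\sigma_1\le\dots\le\sigma_a<c$, define

$$E_a(\sigma_1,\dots,\sigma_a):\qquad \neg v_{N,c}\vee u_{N,c}\vee\bigvee_{t=1}^{a}\big(\neg u_{e_t,\sigma_t}\vee u_{e_t,\sigma_t+1}\big).$$

For $a=b-1$, this is $C_N(\sigma,\eta)$ with $\eta_t=\sigma_{t+1}-\sigma_t$, where we put $\sigma_b=c-1$.

To pass from $a$ to $a-1$, falsify $E_{a-1}(\sigma_1,\dots,\sigma_{a-1})$. Then $u_{e_{a-1},\sigma_{a-1}}$ is true, and (6) gives $u_{e_a,\sigma_{a-1}}$. The clauses $E_a$ with $\sigma_a=\sigma_{a-1},\dots,c-1$ propagate in turn up to $u_{e_a,c}$. By (6), this contradicts $\neg u_{N,c}$. All the clauses $E_a$ together take $O(bc^b)$ steps, and $E_0$ is the required clause. □

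**Theorem 4.3.** *For every $k\ge1$, $\mathit{RC}_{N,c}$ has a complete plain $k$-run of size $O(N^3c^{4N^{1/k}})$.*

*Proof.* Suppose first that $k\le L$, and let $j_t=\lceil tL/k\rceil$ for $0\le t\le k$. Setting all of $X$ to true makes UP on $H$ reach a conflict. So we can derive the clause that makes $X$ a core in at most $|H|$ steps.

In sequence $t$, reformulate this core in order $j_t$, and restart if $t<k$. By Lemma 4.1, the last sequence has access to counters $v^1,\dots,v^k$ with their forward and backward clauses.

Now apply Lemma 4.2, always with $d\le\lceil L/k\rceil$, to derive

$$v^t_{N,c}\to v^{t-1}_{N,c}\quad(2\le t\le k),\qquad v^t_{N,c}\to u^j_{N,c}\quad(1\le t\le k,\ j_{t-1}<j\le j_t).$$

Together with (5), these give $\neg v^k_{N,c}$, and hence $\neg v^k_{N,h}$ for all $h\ge c$. The output $v^k_{N,N}$ has already been removed. The outputs with $c\le h<N$ are now unit cores, and removing them brings $F$ to $N-c+1$.

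We used Lemma 4.2 fewer than $2L$ times, with $b\le2N^{1/k}$, which gives the bound. For $k>L$, use the run with $L$ sequences, in which $b\le2$. □

## 5 A Lower Bound for All Choices of Sequences

We first restrict $X$ so that every wire built by the solver becomes very simple. We then find a Pigeon-Hole Principle inside one of the counters of $H$.

### 5.1 Making a Comparator Network Local

Let $Z,T_1,\dots,T_m$ be disjoint subsets of $X$. A *choice* selects one variable from each $T_i$. It defines the assignment in which exactly the selected variables and those of $Z$ are true.

**Lemma 5.1.** *Consider any read-$k$ network and an integer $\theta\ge2$. Let $Z,S_1,\dots,S_m$ be disjoint subsets of $X$ with $|S_i|\ge(2mk)^k\theta$. There are sets $T_i\subseteq S_i$ with $|T_i|\ge\theta$ such that, over all choices, every wire is constant or depends only on the variable selected from a single $T_i$.*

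*Proof.* Let $\theta_f=(2mk)^{k-f}\theta$ for $0\le f\le k$. We process the comparators in order. Each group $i$ has a set $T_i$, initially $S_i$, and a *level* $f_i$, initially 0. Each current wire has a *label*, which is either $\top$ or a subset of $\bigcup_iT_i$. An initial wire of $x$ is labelled $\top$ if $x\in Z$, $\{x\}$ if $x$ lies in some $S_i$, and $\emptyset$ otherwise.

If the inputs of a comparator are labelled by sets $A$ and $B$, its disjunction gets $A\cup B$ and its conjunction gets $A\cap B$. If one input is labelled $\top$, the disjunction gets $\top$ and the conjunction gets the label of the other input.

After each comparator, we repeat the following step while possible. Take a current wire with a set label $A$, and a group $i$ with $f_i<k$ and $|A\cap T_i|\ge\theta_{f_i+1}$. *Close* the wire for group $i$ as follows:

- replace $T_i$ with $T_i\cap A$, and every other $T_{i'}$ with $T_{i'}\setminus A$;
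- delete the discarded variables from all current labels;
- relabel the wire $\top$ and increase $f_i$ by 1.

This process has three properties.

(a) *Every variable of $T_i$ lies in exactly $k-f_i$ current set labels.* Comparators preserve this number. Closing a wire for group $i$ decreases it by 1 for the surviving variables of group $i$. The survivors of other groups were not in the closed label.

(b) *Closing a wire for group $i$ discards fewer than $2\theta_{f_{i'}+1}$ variables from any other group $i'$ with $f_{i'}<k$.* Before a comparator, all labels are below all thresholds. This holds initially because $\theta\ge2$. After the comparator, only its disjunction can reach a threshold, and its label is below twice every threshold. Once that wire is closed for group $i$, only the threshold of $i$ has changed. Any further closings before the next comparator are therefore for group $i$, and their labels are below the thresholds of the other groups.

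(c) *At level $f<k$ we have $|T_i|\ge\theta_{f+1}$, and at level $k$ we have $|T_i|\ge\theta$.* A group enters level $f$ with at least $\theta_f$ variables. The other groups close at most $(m-1)k$ wires. For $f<k$, property (b) leaves at least $\theta_f-2(m-1)k\theta_{f+1}\ge\theta_{f+1}$ variables. At level $k$, the group occurs in no label by (a), so it loses nothing.

Suppose that some group is below level $k$ when the network ends. Append comparators that accumulate the disjunction of all wires with set labels, one wire at a time. By (a) and (c), this eventually causes a closing. There are at most $mk$ closings, so by repeating this we bring all groups to level $k$. All current set labels are then empty. From now on, $T_i$ denotes the final set, and $T=\bigcup_iT_i$.

We claim that every set label $A$ that ever occurred meets at most one $T_i$. Follow its wire forward, taking the disjunction at a comparator with two set labels and the conjunction at a comparator whose other input is $\top$. The labels along this path contain $A\cap T$. The path ends either in an empty label or at a wire that gets closed, and a closed label meets only one final $T_i$. This proves the claim.

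Fix a choice. We show by induction along the process that a wire labelled $\top$ is true, and that a wire labelled $A$ is true exactly when $A$ contains a selected variable. This is immediate for initial wires, disjunctions, comparators with an input $\top$, and deletions from labels. A closed label contains an entire final $T_i$, so its wire is true.

The remaining case is the conjunction of wires labelled $A$ and $B$. By the claim, $A\cup B$ contains at most one selected variable. Hence both inputs are true exactly when $A\cap B$ contains a selected variable. This completes the induction, and the lemma follows from the claim. □

### 5.2 Finding a Pigeon-Hole Principle

Let $q=2^\ell\le N$. Cut order $j$ into $q$ consecutive intervals of equal length, which we call the *holes* of order $j$. The hole containing a string is determined by its bits $j,\dots,j+\ell-1$.

**Lemma 5.2.** *Let $r$ be a positive integer with $r\ell\le L$, and let $T_1,\dots,T_m\subseteq X$ have size at least $\rho N>0$. For some $j$, at least $m/2$ of these sets meet at least $q\rho^{2/r}$ holes of order $j$ each.*

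*Proof.* For $0\le t<r$, let $\alpha_{i,t}$ be the fraction of the holes of order $t\ell$ that $T_i$ meets. The holes of these $r$ orders are determined by disjoint blocks of bits, so $\prod_t\alpha_{i,t}\ge|T_i|/N\ge\rho$. For each $i$, at least half of the values of $t$ must then satisfy $\alpha_{i,t}\ge\rho^{2/r}$. Average over $t$. □

**Lemma 5.3.** *Let $q$ be large enough, and let $s=\lfloor q^{3/4}/10^4\rfloor$. Suppose that each of $q+1$ pigeons has at least $q^{7/8}$ available holes. We can select for each pigeon $i$ a set $\Gamma(i)$ of at most 5 available holes such that $|\bigcup_{i\in I}\Gamma(i)|\ge3|I|$ whenever $|I|\le s$.*

*Proof.* Draw five available holes for each pigeon, uniformly and independently. If a set of $t\le s$ pigeons fails, at least $2t$ of its $5t$ draws repeat an earlier one. Each draw does so with conditional probability at most $5t/q^{7/8}$. The probability that some set of size $t$ fails is therefore at most

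$$\Big(\frac{3q}{t}\Big)^t\,2^{5t}\Big(\frac{5t}{q^{7/8}}\Big)^{2t}=\Big(\frac{2400\,t}{q^{3/4}}\Big)^t\le0.24^t.$$

The sum over $t\ge1$ is less than 1. □

Fix such a $\Gamma$, with $q+1$ pigeons and $q$ holes. A *matching* places some of the pigeons in distinct holes, each pigeon $i$ within $\Gamma(i)$. A *local variable* stands for a Boolean function of matchings that depends only on the partner, or lack of a partner, of one pigeon or one hole.

**Lemma 5.4.** *Let $\Psi$ be a CNF on at most $40(q+1)$ local variables, with at most 5 literals per clause. Suppose that for each clause there is a pigeon $i$ such that every matching that places $i$ satisfies the clause. Then every refutation of $\Psi$ has size $2^{\Omega(\sqrt q)}$.*

*Proof.* Let $\mu(C)$ be the least size of a set $I$ of pigeons such that every matching placing all of $I$ satisfies $C$. The set of all pigeons qualifies vacuously. Axioms have $\mu\le1$. The measure of a derived clause is at most the sum of the measures of its premises. By Hall's theorem, $\mu(\Box)>s$. Hence every refutation contains a clause $C$ with $s/2<\mu(C)\le s$. Let $I$ be a smallest set for $C$.

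The pigeons of $I$ have at most $5|I|$ edges, which reach at least $3|I|$ holes. So at least $|I|$ holes have exactly one neighbor in $I$. Let $y$ be such a hole, and let $i$ be that neighbor.

By minimality, some matching places $I\setminus\{i\}$ and falsifies $C$. It does not place $i$. Remove the occupant of $y$, if there is one, and place $i$ in $y$. The removed pigeon is outside $I$, so the new matching places all of $I$ and satisfies $C$. Thus $C$ contains a variable of $y$ or of a pigeon adjacent to $y$.

One variable accounts for at most five holes in this way, so $C$ has more than $s/10$ literals. Theorem 2.2 gives size $2^{\Omega(s^2/q)}=2^{\Omega(\sqrt q)}$. □

### 5.3 Exponentially Hard Runs

**Theorem 5.5.** *There are constants $\varepsilon>0$ and $q_0$ with the following property. Let $q\ge q_0$ be a power of two such that*

$$k\le q,\qquad 2q+2\le c\le N/2,\qquad q^{80k}\le N.$$

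*For every read-$k$ network, every refutation of $H$ together with the $c$-valid clauses of the network has size at least $2^{\varepsilon\sqrt q}$. Hence every complete $k$-run on $\mathit{RC}_{N,c}$ has size at least $2^{\varepsilon\sqrt q-1}$.*

*Proof.* We construct a substitution that turns the refutation into one to which Lemma 5.4 applies.

*Choosing the pigeons.* Let $m=2q+2$. Take any $Z\subseteq X$ of size $c-m$, and disjoint sets $S_1,\dots,S_m\subseteq X\setminus Z$ of size $N/q^2$. Since $2mk\le q^3$, Lemma 5.1 applies with $\theta=N/q^{5k}$ and gives sets $T_1,\dots,T_m$.

Apply Lemma 5.2 with $\rho=q^{-5k}$ and $r=80k$. We obtain an order $j$ in which $q+1$ of the sets, say $T_1,\dots,T_{q+1}$, meet at least $q^{7/8}$ holes each. These groups are our pigeons. Take $\Gamma$ from Lemma 5.3, and notice that $|\Gamma(i)|\ge3$.

For each pigeon $i$ and each $y\in\Gamma(i)$, keep one variable $x_{i,y}\in T_i$ lying in hole $y$. From each remaining group, select one variable permanently. Together with $Z$, the permanently selected variables form a set $Z'$ of size $c-q-1$. Every tuple $(y_i)\in\prod_i\Gamma(i)$ now defines a choice with exactly $c$ true variables.

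*Substituting the wires.* Over these tuples, each wire is constant or expresses $y_i\in A$, for one pigeon $i$ and some $A\subseteq\Gamma(i)$. Replace it with that constant or with the local variable "$i$ is placed in a hole of $A$". In particular, $x_{i,y}$ becomes "$i$ is placed in $y$", the variables of $Z'$ become true, and the rest of $X$ becomes false. This uses at most $32(q+1)$ variables.

A $c$-valid clause is true on every tuple. Suppose that no constant satisfies it. Then, for some pigeon $i$, the literals of $i$ cover all values of $y_i$, since otherwise we could falsify the clause by choosing each $y_i$ separately. At most five of these literals suffice. So the substituted clause is a weakening of a clause allowed in Lemma 5.4.

*Substituting the counters.* Set all variables of the counters $u^{j'}$ with $j'\ne j$ to true. This satisfies their forward clauses.

Let $x_1,\dots,x_N$ be order $j$, and number its holes $0,\dots,q-1$. Let $y(n)$ be the hole of $x_n$, and let $\zeta(n)=|Z'\cap\{x_1,\dots,x_n\}|$. Let $o_n$ express that hole $y(n)$ is occupied by a pigeon $i$ with $x_{i,y(n)}\in\{x_1,\dots,x_n\}$. Each $o_n$ is identically false or a local variable of hole $y(n)$. After identifying equal functions, there are at most $5(q+1)$ such variables. Put

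$$V(0)=0,\qquad V(n)=\zeta(n)+y(n)+o_n.$$

Replace $u^j_{n,h}$ with the truth value of $V(n)\ge h$, which is a constant or $o_n$.

Every matching satisfies $V(n)\ge V(n-1)+x_n$. Indeed, inside a hole, a true $x_n$ either increases $\zeta$ or switches $o$ from 0 to 1, because the hole has at most one occupant. At the first position of a hole $y$, we have $V(n-1)\le\zeta(n-1)+y$ and $V(n)=\zeta(n-1)+y+x_n$.

The substituted forward clauses of $u^j$ thus hold on all matchings, and they have at most three literals. Finally,

$$V(N)\le(c-q-1)+(q-1)+1=c-1.$$

So $u^j_{N,c}$ becomes false, and clause (5) is satisfied.

We have obtained a refutation, of at most twice the original size, of a CNF that meets the conditions of Lemma 5.4. This proves the first statement. The second follows from Lemma 3.5. □

**Remark:** The first statement covers more than restarts. It applies to $k$ parallel solvers that follow one sequence each and share all their clauses. It also applies if every soft clause is split into $k$ copies of weight $1/k$ and comparators mix the copies freely. In that case, reaching the optimum requires refuting more than $k(N-c)$ of the $kN$ output wires, and their disjunction is again $c$-valid.

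## 6 How Many Sequences Are Needed

We now combine the two bounds. In both corollaries, $N=2^L$ is sufficiently large, and the instance does not depend on $k$.

**Corollary 6.1.** *The following hold for $\mathit{RC}_{N,N/2}$.*

1. *For $1\le k\le L/(160\log L)$, every complete $k$-run has size at least $2^{N^{1/(200k)}}$, and some complete plain $k$-run has size at most $2^{N^{2/k}}$.*
2. *Some complete plain run with $\log N$ sequences has polynomial size.*
3. *If every restart returns to $(X,0)$ and also resets $\mathcal D$ to $H$, then size at least $2^{N^{1/200}}$ is needed, regardless of the number of restarts.*

*Proof.* For (1), let $q=2^{\lfloor L/(80k)\rfloor}$ and $R=N^{1/(160k)}$. Then $R\ge L$ and $q\ge R^2/2$, so Theorem 5.5 applies. It gives size $2^{\Omega(R)}$, which is at least $2^{R^{4/5}}=2^{N^{1/(200k)}}$. Theorem 4.3 gives size $2^{O(LN^{1/k})}$, which is at most $2^{N^{2/k}}$ because $N^{1/k}\ge L^{160}$.

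Statement (2) is Theorem 4.3 with $k=L$. In (3), the last sequence is a complete 1-run on its own. □

**Corollary 6.2.** *Let $c=L^5$. On $\mathit{RC}_{N,c}$, every complete run with at most $L/(320\log L)$ sequences has size $N^{\Omega(\log N)}$. Some complete plain run with $\lceil2L/\log L\rceil$ sequences has size $O(N^4)$.*

*Proof.* For the lower bound, apply Theorem 5.5 with the largest power of two $q\le L^4$. For the upper bound, we have $N^{1/k}\le\sqrt L$. The factor $c^{4N^{1/k}}$ in Theorem 4.3 is then at most $2^{20\sqrt L\log L}\le N$. □

## 7 Conclusions and Future Work

We have determined the effect of restarts on one family of unweighted instances, for comparator-based solvers over resolution, up to the constant in the exponent $\Theta(1/k)$. On this family, selecting a single sequence cannot avoid exponential size, even with a perfect selector. Combining any constant number of sequences cannot avoid it either. Combining logarithmically many gives polynomial size, so the encodings left by abandoned sequences can be worth keeping.

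Three questions remain open. We have not determined the constant in the exponent. Our short runs use non-minimal cores and full counters, and we do not know whether minimal cores or ALK$_1$ achieve the same trade-off. Finally, our lower bound stops at order $\log N/\log\log N$ sequences, and it would be interesting to find instances that remain hard with polynomially many.
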